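# ON THE RATE-DISTORTION REGION OF ROBUST BASIS-BLIND ENCODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed sensing suggests a source code in which only the decoder knows the signal model. We determine which squared-error distortions one fixed-rate encoder can deliver simultaneously for any family of high-dimensional sources. A source is any sequence of laws on the sphere whose information density in Gaussian noise converges. The encoder is arbitrary and may share randomness with the decoder, but it must succeed with high probability for every rotation and every vanishing perturbation of each source. The decoder knows the resulting law and has unlimited complexity. We show that every such encoder is matched, on all sources at once and with arbitrarily small slack, by one that hashes Gaussian observations of the signal. The only design choice is how to divide the bits among the noise levels. For distortion targets bounded away from zero, the minimum rate is the value of a one-dimensional dynamic program. No ordering of the sources is assumed.

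***Index Terms***— compressed sensing, Heegard–Berger problem, quantization, random rotations, universal coding

## 1. INTRODUCTION AND OVERVIEW

Compressed sensing moves knowledge of the signal from the encoder to the decoder. If $x=Tu$ with $u$ sparse, random measurements of $x$ can be formed and quantized without knowing $T$. Candès and Tao [2] proposed this as a universal encoding strategy. Fletcher, Rangan and Goyal [1] asked what it costs in bits when decoding complexity is ignored. For random projections followed by an idealized Gaussian quantizer, they found a penalty that is logarithmic in the rate.

That analysis covers one encoder architecture. Also, its number of measurements is tuned to the sparsity level, so the encoder is designed for a single signal model. This paper removes both restrictions. The encoder is arbitrary, and it must handle a whole family of models, each in an unknown basis and each with its own distortion target.

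Let $I(s)$ be the mutual information per dimension between a source and its observation in white Gaussian noise at signal-to-noise ratio (SNR) $s$. Let $m(s)=2I'(s)$ be the corresponding minimum mean-squared error. We assume that information densities converge (Section 2.1) and that the code tolerates vanishing perturbations (Section 3.1). The main findings are that

(a) every encoder has an associated nondecreasing function $\rho(s)$, the rate that it spends on SNRs up to $s$, and on every source its distortion is at least $m(s^*)$, where $s^*$ is the largest maximizer of $\rho-I$; and

(b) for every $\rho$, one encoder comes arbitrarily close to these distortions for all sources, at an arbitrarily small extra rate.

Optimizing over $\rho$ gives the exact rate for a family. For example, if two sources need SNRs $s_1\le s_2$ to meet their targets, the minimum rate is
$$I_2(s_2)+\min_{s_1\le t\le s_2}\,[I_1(t)-I_2(t)]^+. \tag{1}$$

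A single message for many differently informed decoders is the setting of Heegard and Berger [3]. They solved the case of degraded side information. Without degradedness, exact rates are known in special cases; see Unal and Wagner [4] for Gaussian vectors. Here there may be infinitely many decoders, the sources need not be Gaussian or memoryless, and their curves $m(s)$ may cross.

The code in (b) combines standard ideas: binning [5], layering [3] and the likelihood encoder [16]. For one source, the curve $(I(s),m(s))$ is the additive rate-distortion function [6]. Kipnis and Reeves [7] showed that random spherical codes act like Gaussian noise. Boufounos [8] obtained exponential error decay from non-monotone quantizers of random measurements. Harbuzova, Ordentlich and Polyanskiy [9] achieve the Gaussian case of the additive curve in a dual problem, where the decoder does not know the distortion metric.

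Our main contribution is the converse (a). Its central step is an information formula of the type postulated by Reeves [10] for orthogonally invariant models. We prove the version that we need, for an arbitrary quantization cell. The use of a Hamilton–Jacobi equation follows Mourrat [11] and Chen, Mourrat and Xia [12].

Sections 2 and 3 give the model and the theorems. Section 4 constructs the code, and Sections 5 and 6 prove the converse.

## 2. BASIC NOTATION AND PRELIMINARY RESULTS

### 2.1. Signal Model

Logarithms are natural, and rates are per ambient dimension $n$. Signals are normalized to lie on $\mathbb S=\{x\in\mathbb R^n:|x|^2=n\}$, and $\sigma$ is the uniform law on $\mathbb S$. For a prior $\nu$, the normalized information density of the observation $\sqrt s\,x+z$, with $z$ standard Gaussian, is
$$i_n(s;\nu,x,z)=-\frac1n\log\int e^{\frac12|z|^2-\frac12|\sqrt s(x-x')+z|^2}\,\nu(dx').$$

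**Assumption 1** *A source is a sequence $\mu=(\mu_n)$ of laws on $\mathbb S$ such that, for $x\sim\mu_n$ and every $s\ge0$, $i_n(s;\mu_n,x,z)$ converges in probability to a constant $I(s)$.*

We call $I$ the *profile* of the source. A *variant* of $\mu$ is the sequence of laws of any $x_n\in\mathbb S$ that can be coupled with $u_n\sim\mu_n$ so that
$$|x_n-T_nu_n|^2/n\to0\quad\text{in probability}$$
for some deterministic orthogonal matrices $T_n$.

The function $i_n$ is $2\sqrt{s/n}$-Lipschitz in $z$. It therefore concentrates around its mean $\bar\imath_n(s;\nu,x)$ over $z$, uniformly in $\nu$ and $x$. On bounded intervals of $s$, these means are bounded and equicontinuous, uniformly in $n,\nu,x$. Thus Assumption 1 says that $\bar\imath_n(\cdot\,;\mu_n,x)\to I$ locally uniformly, in probability.

### 2.2. Estimation in Gaussian Noise

Let $G(s)=\frac12\log(1+s)$. Let $m(s)$ be twice the right derivative of $I$, with $m(\infty)=0$. The next two lemmas also hold along subsequences.

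**Lemma 1**

*(a) A profile is nondecreasing and concave, $I(0)=0$, and $e^{2I}$ is concave. The function $r(s)=1/m(s)-1-s$ is nondecreasing with values in $[0,\infty]$. In particular, $G-I$ is nondecreasing.*

*(b) For any channel, suppose that the prior is conditioned on an event of probability $e^{-o(n)}$. Under the conditioned law, the normalized information densities computed from the two priors differ by $o(1)$ in probability.*

*(c) Every variant of a source is a source with the same profile.*

*Proof.* (a) By uniform integrability, $I$ is the limit of the normalized mutual informations $I_n$. Their derivatives are $m_n/2$, where $m_n\le1$ is the normalized minimum mean-squared error [13]. Linear estimation from an additional observation of SNR $t$, followed by Jensen's inequality, gives $1/m_n(s+t)\ge1/m_n(s)+t$. Hence $m_n'\le-m_n^2$, so $e^{2I_n}$ is concave, as in [14]. These properties pass to the limit.

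(b) Let $p$ and $p'$ be the output densities before and after conditioning. Then $p'\le e^{o(n)}p$ and $\mathbf E_{p'}[p/p']\le1$. Apply Markov's inequality.

(c) Rotations do not affect the law of $i_n$. By (b), we may condition the coupling on an event $|x_n-T_nu_n|\le\varepsilon_n\sqrt n$ of probability tending to one, where $\varepsilon_n\to0$. When $|z|=O(\sqrt n)$, the two integrals defining $i_n$ then differ by a factor $e^{o(n)}$. ∎

The proof of (c) also applies when $u_n$ is not on the sphere. So a normalized i.i.d. vector with unit second moment is a source, and its profile is the scalar mutual information. In particular, $\sigma$ has profile $G$.

**Lemma 2** *Let $W\in\mathbb R^n$ satisfy $|W|\le2\sqrt n$, let $\mathcal Y$ be any data, and put $\bar W=W-\mathbf E[W|\mathcal Y]$. Let $\Delta_n(t)$ be the normalized information density of $\sqrt t\,W+z$ given $\mathcal Y$. Suppose that $\Delta_n(t)$ converges in probability to a constant $\Delta(t)$ for each $t\ge0$, and that $\mathbf E|\bar W|^2/n\to d=2\Delta'(0+)$. Then $|\bar W|^2/n\to d$ in probability. Moreover, $\mathbf E|\bar W\cdot a|=o(n)$ for every $\mathcal Y$-measurable $a$ with $\mathbf E|a|^2=O(n)$.*

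*Proof.* Realize the extra observations as $tW+B_t$, with $B$ a Brownian motion. Let $\hat W_t$ be the posterior mean at time $t$. Girsanov's theorem gives the pointwise identity [15]
$$n\Delta_n(t)=\frac12\int_0^t|W-\hat W_\tau|^2d\tau+\int_0^t(W-\hat W_\tau)\cdot dB_\tau .$$
The last term has variance $O(n)$. So the average of $|W-\hat W_\tau|^2/n$ over $[0,t]$ tends to $2\Delta(t)/t$, in probability and in mean. By orthogonality, the average of $\mathbf E|\hat W_\tau-\hat W_0|^2/n$ tends to $d-2\Delta(t)/t$. This vanishes as $t\to0$, which proves the first claim.

Let $\lambda$ be the largest eigenvalue of $\operatorname{Cov}(W|\mathcal Y)$. Linear estimation along its eigenvector gives $\mathbf E|\hat W_\tau-\hat W_0|^2\ge\mathbf E\lambda-1/\tau$. Hence $\mathbf E\lambda=o(n)$. Finally, $\mathbf E|\bar W\cdot a|\le(\mathbf E\lambda\;\mathbf E|a|^2)^{1/2}$. ∎

## 3. BASIS-BLIND ENCODING AT A FIXED RATE

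### 3.1. Encoder and Decoder Assumptions

- *Encoder:* An encoder of rate $R$ is a sequence of measurable maps from pairs $(x,\omega)$ to $\{1,\dots,M_n\}$, with $\limsup\frac1n\log M_n\le R$. The random variable $\omega$ is independent of $x$.
- *Decoder:* The estimate $\hat x$ is any function of the message and $\omega$. This function may depend on the law of $x$.
- *Performance:* The encoder *serves* $\mu$ at distortion $D$ if, for every variant of $\mu$, there are decoders with $\Pr(|x-\hat x|^2/n>D+\delta)\to0$ for all $\delta>0$.

The last requirement expresses two properties expected of compressed sensing: it works in every orthonormal basis, and it tolerates slight departures from the model. Our converse uses both.

### 3.2. Simultaneously Attainable Distortions

An *allocation* of rate $R$ is a nondecreasing function $\rho:[0,\infty]\to[0,R]$ that is continuous on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=R$. For a profile $I$, put $I(\infty)=\lim_{s\to\infty}I(s)$. Then $\rho-I$ is upper semicontinuous on $[0,\infty]$. Let $s_\rho(I)$ be its largest maximizer.

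**Theorem 1** *Consider sources and codes as in Assumption 1 and Section 3.1.*

*(a) For every encoder of rate $R$ there is one allocation $\rho$ of rate $R$ with the following property. Whenever the encoder serves a source with profile $I$ at distortion $D$,*
$$D\ge m(s_\rho(I)). \tag{2}$$
*The allocation can be chosen so that $e^{2\rho}$ is concave on $[0,\infty)$.*

*(b) For every allocation $\rho$ of rate $R$ and every $\varepsilon>0$, there is one encoder of rate $R+\varepsilon$ that serves every source at distortion $\max\{m(s_\rho(I)),\varepsilon\}$.*

### 3.3. Minimum Rate for a Family of Sources

Consider any family of sources, indexed by $\lambda$, with profiles $I_\lambda$ and targets $D_\lambda$. Suppose that $\inf_\lambda D_\lambda>0$, and define
$$s_\lambda=\min\{s:m_\lambda(s)\le D_\lambda\},\qquad S=\sup_\lambda s_\lambda<\infty .$$
For a function $c\ge0$ on $[0,S]$, let
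$$(\mathcal Tc)(s)=\sup_{\lambda:\,s_\lambda>s}\ \inf_{s_\lambda\le t\le S}\big[I_\lambda(t)-I_\lambda(s)+c(t)\big], \tag{3}$$
where an empty supremum is zero.

**Theorem 2** *Under Assumption 1 and Section 3.1, with $\inf_\lambda D_\lambda>0$, the equation $c=\mathcal Tc$ has a least nonnegative solution $c^*$. The infimum of the rates of encoders that serve every source $\lambda$ at distortion $D_\lambda$ is $c^*(0)$.*

Equation (3) describes a game. An adversary names a source whose target is not met at the current SNR. The designer must raise the SNR until that target is met, paying the increase in that source's mutual information, and may choose to raise it further. For a finite family, (3) is a finite backward recursion with a unique solution.

Several consequences are worth noting:

- *One or two sources.* One source needs rate $I(s_\lambda)$. For two sources with $s_1\le s_2$, we have $c^*(t)=I_2(s_2)-I_2(t)$ on $[s_1,s_2]$, and one more step gives (1).

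- *When universality is free.* Suppose that the profiles are strictly increasing and that each source alone needs the same rate $R$. Then the family needs only $R$ if and only if all the $s_\lambda$ are equal. If they are equal, (3) gives $c^*(0)=R$. If $s_1<s_2$, then $I_1\ge R\ge I_2$ on $[s_1,s_2]$, never with two equalities, so (1) exceeds $R$.

- *Ordered and unordered families.* Decoding the layers one at a time corresponds to $c(s)=\frac12\int_s^S\max_{\lambda:s_\lambda>t}m_\lambda(t)\,dt$. If the family is finite and the $m_\lambda$ are pointwise ordered, this solves (3): the adversary names the largest remaining $m_\lambda$, and the designer takes $t=s_\lambda$. Without an ordering it can be wasteful. When all $s_\lambda=S$, the optimum is $\max_\lambda\frac12\int_0^Sm_\lambda$, which is strictly less than $\frac12\int_0^S\max_\lambda m_\lambda$ unless one curve dominates on $[0,S)$.

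- *Sparse Gaussian signals.* Take the model of [1] with an orthonormal basis and $K/n\to p\in(0,1)$. By Lemma 1(c), its profile is the scalar mutual information of $(1-p)\delta_0+pN(0,1/p)$. So Theorem 2 is a single-letter formula for any set of sparsity levels. This profile equals $\frac p2\log(1+s/p)$ plus a term increasing to the binary entropy $h(p)$, and concavity gives $m(s)\sim p/s$. For a known $p$, the optimal distortion is therefore $(1+o(1))e^{-2(R-h(p))/p}$ as $R\to\infty$. This is the adaptive baseline of [1], without the logarithmic rate penalty.

## 4. ANALYSIS FOR HASHED GAUSSIAN ENCODERS

**Proposition 1** *Let $\rho:[0,S]\to[0,R]$ be nondecreasing, with $S<\infty$, and let $\varepsilon>0$. There is an encoder of rate $R+\varepsilon$ that serves a source at distortion $m(s_*)$ whenever $s_*\in[0,S]$ and*
$$\sup_{[s_*,S]}(\rho-I)=\sup_{[0,S]}(\rho-I). \tag{4}$$

*Proof. Choice of levels.* For small $\delta>0$, define on $[0,S+\delta]$
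$$\rho_1(s)=\rho((s-\delta)^+)+\tfrac12\min(s,\delta)+\frac{\delta s}{S+\delta}.$$
Since $I$ is concave and $\frac12$-Lipschitz, $I((s-\delta)^+)+\frac12\min(s,\delta)-I(s)$ is nondecreasing. By (4), the supremum of $\rho_1-I$ on $[s_*+\delta,S+\delta]$ therefore exceeds its supremum on $[0,s_*]$ by at least $\delta^2/(S+\delta)$.

Take a grid $0=\tau_0<\dots<\tau_k=S+\delta$ of mesh at most $\delta^2/(S+\delta)$. Rounding up to the grid decreases $\rho_1-I$ by at most half the mesh. So a maximizer $\tau_j$ of $\rho_1-I$ on the grid satisfies $\tau_j>s_*$ and
$$\rho_1(\tau_j)-\rho_1(\tau_i)\ge I(\tau_j)-I(\tau_i)\qquad(i<j). \tag{5}$$
Set $R_l=\rho_1(\tau_l)-\rho_1(\tau_{l-1})+(k+3)\gamma$. For small $\delta$, and then small $\gamma>0$, we have $\sum_lR_l\le R+\varepsilon$. The grid and the rates do not depend on the source.

*Encoder.* Let $Y_l=\tau_lx+B_{\tau_l}$, and let $\mathbb Q$ be the law of this Markov chain when $x\sim\sigma$. Define
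$$L_\nu(l,y)=\frac{\int e^{y\cdot x'}\nu(dx')}{\int e^{y\cdot x'}\sigma(dx')}.$$
Then $L_\nu(l,Y_l)$ is the likelihood ratio of the first $l$ observations under the prior $\nu$, relative to $\mathbb Q$. In particular, it is a $\mathbb Q$-martingale. For $x\sim\mu_n$, in probability,
$$\tfrac1n\log L_{\delta_x}(l,Y_l)\to G(\tau_l),\qquad \tfrac1n\log L_{\mu_n}(l,Y_l)\to G(\tau_l)-I(\tau_l). \tag{6}$$

The shared randomness is a tree whose root has label $0$. A node of depth $l-1$ has $N_l=\lceil e^{n(G(\tau_l)-G(\tau_{l-1})+\gamma)}\rceil$ children, labeled independently using the transition kernel of $\mathbb Q$. Each node of depth $l$ also has an independent uniform hash with $\lceil e^{nR_l}\rceil$ values. The encoder descends the tree, choosing a child with label $y$ with probability proportional to $L_{\delta_x}(l,y)$. It sends the $k$ hashes on its path.

This experiment is within $o(1)$ in total variation of a *planted* one. In the planted experiment the path is uniform and carries the labels $Y_l$, and the remaining labels are generated from $\mathbb Q$.

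To see this, compare the two experiments one level at a time. Given the labels of the children, the chosen child has the same law in both. The planted law of those labels has density equal to an average of $N_l$ independent mean-one ratios $L_{\delta_x}(l,y)/L_{\delta_x}(l-1,Y_{l-1})$. Truncate the ratios at $N_le^{-n\gamma/2}$. The truncated average has variance at most $e^{-n\gamma/2}$, and the remainder has mean $o(1)$ by (6). So the density tends to one in $L^1$.

*Decoder.* The decoder looks for a node of depth $j$ whose path matches the first $j$ hashes and whose label satisfies $L_{\mu_n}(j,y)\ge e^{n(G(\tau_j)-I(\tau_j)-\gamma)}$. Work in the planted experiment, on the event that the second limit in (6) is accurate to within $\gamma$ at every depth. The true node then passes.

Consider the nodes of depth $j$ whose paths leave the true path after depth $i<j$. Write $\Delta G$ and $\Delta I$ for increments from $\tau_i$ to $\tau_j$.

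- There are at most $2^ke^{n(\Delta G+k\gamma)}$ such nodes.
- By the martingale property and Markov's inequality, each passes the likelihood test with probability at most $e^{-n(\Delta G-\Delta I-2\gamma)}$.
- By (5), each matches the hashes with probability at most $e^{-n(\Delta I+(k+3)\gamma)}$, independently of the labels.

The product is $2^ke^{-n\gamma}$, so the decoder recovers $Y_j$ with high probability.

It then degrades $Y_j$ to an SNR $t\in(s_*,\tau_j)$ at which $I$ is differentiable, and outputs the posterior mean. By Lemma 2, the distortion tends in probability to $m(t)\le m(s_*)$. The decoder's own randomness can be fixed. By Lemma 1(c), the argument covers every variant. ∎

*Proof of Theorem 1(b).* Restrict $\rho$ to $[0,S]$ with $S=1/\varepsilon$, and reset $\rho(S)=R$. Then (4) holds with $s_*=\min\{s_\rho(I),S\}$, and $m(S)\le\varepsilon$. ∎

## 5. ANALYSIS FOR A SINGLE QUANTIZATION CELL

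A decoder knows that $x$ lies in a given cell and that $x\approx Tu$. For a fixed cell, we will regard the matrix $T$ as a noisy observation of the pair $(u,x)$. Rotational symmetry forces the information in this observation to obey a first-order differential equation, which we can solve.

### 5.1. Random Rotation Model

Let $\pi_n$ be a law on $\mathbb S\times\mathbb S$. For $\kappa\in[0,1)$, put
$$\Sigma_\kappa=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix},\qquad\beta_\kappa=\frac{\kappa}{1-\kappa^2}.$$
For a symmetric $2\times2$ matrix $\Theta\succeq\Sigma_\kappa^{-1}$, write
$$H=\Theta-\Sigma_\kappa^{-1},\qquad\Gamma=\Theta^{-1},\qquad\beta=-\Theta_{12}.$$

Draw $(u,x)\sim\pi_n$. Then draw $T\in SO(n)$ with density proportional to $\exp(\beta_\kappa\,u\cdot T^\top x)$ relative to Haar measure. Let $v=T^\top x$ and $w=(u,v)\in\mathbb R^{n\times2}$. The data are $T$ and
$$h=wH+ZH^{1/2},$$
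where $Z$ is a standard Gaussian $n\times2$ matrix. Brackets $\langle\cdot\rangle$ denote posterior expectation, and $\bar w=(\bar u,\bar v)=w-\langle w\rangle$.

The variable $u\cdot v/n$ has density proportional to $(1-c^2)^{(n-3)/2}e^{n\beta_\kappa c}$, so it converges to $\kappa$. With $P=h\Gamma$, it follows that, in probability and in mean,
$$\frac{(w-P)^\top(w-P)}n\to\Gamma,\qquad\frac{(w-P)^\top P}n\to0,\qquad\frac{P^\top P}n\to\Sigma_\kappa-\Gamma. \tag{7}$$
Write $|w|_\Theta^2=\operatorname{tr}(w\Theta w^\top)$ and $w'=(u',T^\top x')$. Completing the square shows that the normalized information density of the data is
$$F_n=-\frac1n\log\int e^{\frac12|w-P|_\Theta^2-\frac12|w'-P|_\Theta^2}\,\pi_n(du',dx'). \tag{8}$$

**Assumption 2** *Along a subsequence of dimensions,*

*(a) for every $\kappa\in[0,1)$ and $\Theta\succeq\Sigma_\kappa^{-1}$, $F_n$ converges in probability to a constant $f(\kappa,\Theta)$; and*

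*(b) $f(0,\operatorname{diag}(1+a,1+b))=I(a)+\psi(b)$ for $a,b\ge0$, where $I$ and $\psi$ are profiles and $\psi\ge G-R$.*

In the application, $\psi$ is the profile of the cell. Define
$$\rho_\psi(s)=\inf_{b\ge0}\,[G(b+s)-\psi(b)]. \tag{9}$$
This function is nondecreasing and $\frac12$-Lipschitz, and $\rho_\psi(0)=0$. Letting $b\to\infty$ shows that $\rho_\psi\le R$. Also, $e^{2\rho_\psi}$ is concave, being an infimum of affine functions. The transform can be inverted:
$$\psi(b)=\min_{s\ge0}\,[G(b+s)-\rho_\psi(s)]. \tag{10}$$
Indeed, $\psi$ is unbounded, so its right derivative is positive. By Lemma 1(a), the right tangent to $e^{2\psi}$ at $b_0$ is a positive multiple of $1+b+s$ for some $s\ge0$. For this $s$, the infimum in (9) is attained at $b_0$.

Let
$$\Omega=\{\Theta\succ0:\ \Gamma_{11}<1,\ \Gamma_{22}<1,\ \beta\ge0\}.$$
On $\Omega$, define $g=\min_{s\ge0}g_s$, where
$$g_s(\Theta)=\tfrac12\log k+I(t)-\rho_\psi(s),\qquad k=\Theta_{22}+s,\qquad t=\Theta_{11}-1-\frac{\beta^2}{k}. \tag{11}$$
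Note that $t\ge1/\Gamma_{11}-1>0$.

**Proposition 2** *Under Assumption 2, $f(\kappa,\Theta)=g(\Theta)$ whenever $\Theta\succ\Sigma_\kappa^{-1}$ and $\beta\ge0$. Moreover, fix $\kappa\in(0,1)$ and take $\Theta=\Sigma_\kappa^{-1}+\theta\,\mathrm{Id}$. For all but countably many $\theta>0$, the minimizer $s$ of $g_s(\Theta)$ is unique, and every estimator $\hat x(T)$ satisfies*
$$|x-\hat x|^2/n\ \ge\ m(t)\,\beta^2/k^2-o(1)\quad\text{in probability}. \tag{12}$$

The proof occupies the rest of this section.

### 5.2. Consequences of Rotational Symmetry

Fix $(u,x)$. Let $\mathcal G\cong SO(n-1)^2$ be the group of pairs of rotations $(U,V)$ with $Uu=u$ and $Vx=x$. It acts by $(T,P)\mapsto(VTU^\top,UP)$, which sends $(w,P)$ to $(Uw,UP)$.

**Lemma 3** *For any prior in (8), there are functions $\phi_n(\kappa,\Theta;u,x)$ with the following properties.*

*(a) On compact sets of $(\kappa,\Theta)$ they are bounded and equicontinuous, uniformly in $n$, $u$, $x$ and the prior.*

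*(b) Let $(u,x,T,P)$ be any random variables that satisfy (7) in probability, such that the law of $(T,P)$ given $(u,x)$ is $\mathcal G$-invariant. Then the expression (8) differs from $\phi_n(\kappa,\Theta;u,x)$ by $o(1)$ in probability.*

*Proof.* Use the distance $\|T-\tilde T\|_{\rm op}+\|P-\tilde P\|_F/\sqrt n$, for which the action is isometric. When $\Theta$ and $P/\sqrt n$ are bounded, (8) is bounded and Lipschitz in $(\Theta,T,P)$, with constants independent of $n$ and the prior. The Poincaré inequality on $SO(n-1)^2$ has constant $O(1/n)$ [18]. So (8) has variance $O(1/n)$ on each orbit.

Suppose that $(w,P)$ and $(\tilde w,\tilde P)$ have nearly equal normalized Gram matrices, and that $n\ge5$. By continuity of the matrix square root, some rotation $U$ fixing $u$ brings $(v,P)$ close to $(\tilde v,\tilde P)$. Choose a rotation $Q$ close to the identity with $QUv=\tilde v$. Then $V=\tilde TQUT^\top$ fixes $x$, and $VTU^\top=\tilde TQ$. Thus the two orbits are close, uniformly in $n$. They coincide when the Gram matrices are equal.

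Define $\phi_n$ as the average of (8) over the orbit on which (7) holds with equality. Both claims follow. ∎

**Lemma 4** *Under Assumption 2, if $\Theta\succ\Sigma_\kappa^{-1}$ and $\Theta\succ\Sigma_{\tilde\kappa}^{-1}$, then $f(\kappa,\Theta)=f(\tilde\kappa,\Theta)$.*

*Proof.* Sample from the model with parameters $(\kappa,\Theta)$. The matrices $\Sigma_\kappa-\Gamma$ and $\Sigma_{\tilde\kappa}-\Gamma$ are positive definite and have the same diagonal. Let $Q$ rotate the oriented plane spanned by the columns $P_1,P_2$ through a fixed angle, chosen so that $P_1\cdot QP_2/n\to\tilde\kappa-\Gamma_{12}$. Set
$$\tilde T=TQ^\top,\qquad\tilde P=(P_1,QP_2).$$
In (8), this keeps the first column of each residual $w'-P$ and multiplies the second column by $Q$.

By (7), the projection of $w-P$ on the plane has norm $o(\sqrt n)$. The same is true of a posterior sample, since $(w',P)$ has the same law as $(w,P)$. So, with high probability, the exponent in (8) changes by $o(n)$ on at least half of the posterior mass. The new value of (8) is thus at most $F_n+o(1)$.

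The conditional law of $(\tilde T,\tilde P)$ is $\mathcal G$-invariant, and (7) holds for it with $\tilde\kappa$ in place of $\kappa$. Apply Lemma 3 both to this pair and to the model with parameters $(\tilde\kappa,\Theta)$. It shows that the new value converges to $f(\tilde\kappa,\Theta)$. Hence $f(\tilde\kappa,\Theta)\le f(\kappa,\Theta)$. Exchanging $\kappa$ and $\tilde\kappa$ gives equality. ∎

Every $\Theta\in\Omega$ satisfies $\Theta\succ\Sigma_\kappa^{-1}$ for $\kappa=\Gamma_{12}$. Lemma 4 therefore defines a single function $f(\Theta)$ on $\Omega$.

### 5.3. A Differential Equation for the Information

For a symmetric $2\times2$ matrix $C$, put $q(C)=C_{12}-\beta\det C$. Gradients are symmetric matrices, defined by $df=\operatorname{tr}(\nabla f\,d\Theta)$. Call a function on $\Omega$ a *solution* if

(i) it is continuous, is locally concave in the interior, and lies between $0$ and $\frac12\log\det\Theta$;

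(ii) at each interior point of differentiability, twice its gradient is a matrix $C$ with $0\preceq C\preceq\Gamma$ and $q(C)=0$; and

(iii) for each interior $\Theta$, it is differentiable at $\Theta+\theta\,\mathrm{Id}$ for all but countably many $\theta\ge0$, and $C$ is nonincreasing in $\theta$ in the semidefinite order.

**Lemma 5** *The function $f$ is a solution.*

*Proof.* Fix $\kappa$ and work in the open convex set $\Theta\succ\Sigma_\kappa^{-1}$. By uniform integrability, $f$ is the limit of the normalized mutual informations $\mathbf EF_n$. The matrix I-MMSE relations [17] state that $\mathbf EF_n$ is concave in $H$, and that twice its gradient is $C_n=\mathbf E[\bar w^\top\bar w]/n$, which is nonincreasing in $H$.

The information in $T$ is at most the divergence of its conditional law from Haar measure. By Laplace's method, this is $-\frac n2\log\det\Sigma_\kappa+o(n)$. By the Gaussian capacity bound, $h$ adds at most $\frac n2\log\det(\Theta\Sigma_\kappa)+o(n)$. This proves (i).

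The concave function $\theta\mapsto f(\Theta+\theta\,\mathrm{Id})$ is differentiable outside a countable set. Let $\Theta_0$ correspond to a point of differentiability. Within operator distance $\varepsilon$ of $\Theta_0$, the matrix $C_n$ lies between $C_n(\Theta_0+\varepsilon\,\mathrm{Id})$ and $C_n(\Theta_0-\varepsilon\,\mathrm{Id})$. The trace of the difference between these bounds vanishes as $n\to\infty$ and then $\varepsilon\to0$. So $f$ is differentiable at $\Theta_0$. By concavity, $C_n\to C$ at every point of differentiability of $f$. This proves (iii).

For (ii), the bounds $0\preceq C\preceq\Gamma$ follow from (7), since $P$ is an estimator of $w$. An extra observation of $we$, for a unit vector $e\in\mathbb R^2$, adds a multiple of $ee^\top$ to $\Theta$. Lemma 2 and polarization therefore give
$$\bar w^\top\bar w/n\to C,\qquad\bar w^\top a/n\to0\qquad\text{in }L^1, \tag{13}$$
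for every function $a$ of the data with $\mathbf E|a|^2=O(n)$.

Given $h$, the density of $T$ is proportional to $\mathcal Z=\int e^{\beta u\cdot v+h_1\cdot u+h_2\cdot v}d\pi_n$. Let $E_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ be the derivative along $T^\top\mapsto e^{\epsilon E_{ij}}T^\top$. Then $\partial_{ij}v=E_{ij}v$. Invariance of Haar measure gives
$$\int\partial_{ij}\big(\mathcal Z\,\langle\bar u^\top E_{ij}\bar v\rangle\big)\,dT=0.$$
The derivatives of $\langle u\rangle$ and $\langle v\rangle$ contribute nothing, because each multiplies a centered vector. Sum over $i<j$ and use $\sum_{i<j}E_{ij}^2=-(n-1)\mathrm{Id}$. With $y=\beta u+h_2$, the result is
$$(n-1)\,\mathbf E[\bar u\cdot\bar v]=\mathbf E\big[(\bar u\cdot y)(\bar v\cdot v)-(\bar u\cdot v)(\bar v\cdot y)\big].$$
Divide by $n^2$ and apply (13), noting that $|\bar v\cdot v|$ and $|\bar u\cdot v|$ are at most $2n$. This yields $C_{12}=\beta(C_{11}C_{22}-C_{12}^2)$. ∎

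**Lemma 6** *The function $g$ is a solution, and $g=f$ when $\beta=0$.*

*Proof.* The boundary values agree by (10) and Assumption 2(b). Each $g_s$ is locally concave, since $t$ is concave in $\Theta$ and $I$ is concave and nondecreasing. As $\rho_\psi$ is bounded, the minimizers are locally bounded. Also, $0\le\psi(\Theta_{22}-1)\le g\le g_0\le\frac12\log\det\Theta$. This proves (i).

Suppose that $g$ is differentiable at $\Theta$ and that $s$ is a minimizer. Every supergradient of $g_s$ at $\Theta$ is a supergradient of $g$. So $g_s$ is differentiable there, and
$$C=2\nabla g=\begin{pmatrix}m(t)&m(t)\beta/k\\ m(t)\beta/k&m(t)\beta^2/k^2+1/k\end{pmatrix}=\big(\Theta+\operatorname{diag}(r(t),s)\big)^{-1}. \tag{14}$$
The last expression is read as a limit if $r(t)=\infty$. Property (ii) follows.

The right derivative of $g_s(\Theta+\theta\,\mathrm{Id})$ in $\theta$ is $\frac12[m(t)(1+\beta^2/k^2)+1/k]$, which is strictly decreasing in $s$. Hence, for $\theta<\theta'$, every minimizer at $\theta$ is at most every minimizer at $\theta'$. It follows that the minimizer is unique outside a countable set, and that the corresponding $t$ is strictly increasing in $\theta$. Outside a further countable set, $I$ is differentiable at $t$. Danskin's theorem then shows that $g$ is differentiable. Monotonicity of $C$ follows from (14) and Lemma 1(a). ∎

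### 5.4. Uniqueness

**Lemma 7** *Two solutions that agree when $\beta=0$ agree on $\Omega$.*

*Proof.* Call the solutions $f$ and $g$, and suppose that $f>g$ somewhere. Let
$$f_\varepsilon(\Theta)=\frac1\varepsilon\int_0^\varepsilon f(\Theta+\theta\,\mathrm{Id})\,d\theta .$$
Then $f\le f_\varepsilon\le f+\varepsilon$. By (iii) and dominated convergence, $f_\varepsilon$ is differentiable throughout the interior. Twice its gradient is an average $\bar C$ of matrices $C_\theta$ that are totally ordered and satisfy $q(C_\theta)=0$.

The determinant is a quadratic form on $2\times2$ matrices, so
$$\operatorname{avg}_\theta\det C_\theta-\det\bar C=\tfrac12\operatorname{avg}_{\theta,\theta'}\det(C_\theta-C_{\theta'})\ge0 .$$
Thus $q(\bar C)\ge0$. Also $\bar C_{12}\ge0$, since $(C_\theta)_{12}=\beta\det C_\theta$.

Consider
$$\Phi=f_\varepsilon-g-\varepsilon\Big[\beta+\tfrac12\operatorname{tr}\Theta+\frac1{1-\Gamma_{11}}+\frac1{1-\Gamma_{22}}\Big].$$
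For small $\varepsilon$ we have $\sup\Phi>\varepsilon$, whereas $\Phi\le\varepsilon$ when $\beta=0$. By (i), the set $\{\Phi\ge0\}$ is compact in $\Omega$. So $\Phi$ has an interior maximum.

At that point, the locally concave function $g$ is touched from below by a differentiable function. Hence $g$ is differentiable there. With $C=2\nabla g$, stationarity reads
$$\bar C+\varepsilon\begin{pmatrix}-1&1\\1&-1\end{pmatrix}=C-\Gamma\Lambda\Gamma, \tag{15}$$
where $\Lambda$ is diagonal with entries $2\varepsilon/(1-\Gamma_{ii})^2$. The value of $q$ on the left side of (15) is
$$q(\bar C)+\varepsilon+\beta\varepsilon(\operatorname{tr}\bar C+2\bar C_{12})>0 .$$

For the right side, use $\beta=\Gamma_{12}/\det\Gamma$. Direct expansion gives, for every symmetric $N$,
$$q(\Gamma-\Gamma N\Gamma)=-\det\Gamma\cdot(N_{12}+\Gamma_{12}\det N).$$
By (ii), $C=\Gamma-\Gamma N\Gamma$ with $N\succeq0$. Replacing $N$ by $N+\Lambda$ preserves $N_{12}$ and does not decrease $\det N$. Therefore $q(C-\Gamma\Lambda\Gamma)\le q(C)=0$, a contradiction. The case $g>f$ is symmetric. ∎

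*Proof of Proposition 2.* Lemmas 5–7 give $f=g$. Choose $\theta$ outside the countable sets in the proof of Lemma 6. Projecting $\hat x$ onto the ball of radius $\sqrt n$ can only reduce its error, so assume $|\hat x|\le\sqrt n$. With $a=\langle v\rangle-T^\top\hat x$, we have
$$|x-\hat x|^2=|\bar v+a|^2\ge|\bar v|^2+2\,\bar v\cdot a .$$
By (13), the right side is $nC_{22}+o(n)$ in probability. Now (14) gives (12). ∎

## 6. ANALYSIS FOR GENERAL ENCODERS

### 6.1. Proof of Theorem 1(a)

*Step 1: choosing the allocation.* Let $x\sim\sigma$, and let $A$ be the set of points that receive the same message as $x$ for the given $\omega$. Let $\sigma_A=\sigma(\cdot|A)$. The random functions
$$\psi_n=\bar\imath_n(\cdot\,;\sigma_A,x)$$
lie in a fixed compact subset of $C[0,\infty)$, with the topology of locally uniform convergence. Pass to a subsequence along which they converge in law, and fix a point $\psi_0$ in the support of the limit.

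Let $\rho=\rho_{\psi_0}$ as in (9), with $\rho(\infty)=R$. This choice involves only the encoder. Step 4 will confirm that $\rho$ is an allocation.

*Step 2: randomizing the basis.* Suppose that the encoder serves $\mu$ at distortion $D$. Fix $\delta>0$ and an open neighborhood $\mathcal N$ of $\psi_0$. There is an $\varepsilon>0$ such that $\Pr(\psi_n\in\mathcal N)\ge4\varepsilon$ for all large $n$ in the subsequence.

Draw $u\sim\mu_n$, and draw $v$ with density proportional to $e^{\beta_\kappa u\cdot v}$ relative to $\sigma$. We claim that the following holds for each $\kappa$ sufficiently close to one. For all large $n$ and every $T\in SO(n)$, the signal $x=Tv$ has a decoder with
$$\Pr(|x-\hat x|^2/n>D+\delta)\le\varepsilon .$$
Otherwise, choose counterexamples with $\kappa\to1$ and with $n$ increasing fast enough that $|v-u|^2/n\to0$ in probability. Using $\mu_n$ in the remaining dimensions gives a variant of $\mu$ on which the encoder fails.

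At the cost of replacing $\delta$ by $2\delta$, the decoder can choose the best point of a finite net. It is then measurable in $T$.

Now let $T$ be Haar distributed and independent of $(u,v,\omega)$. Then $(u,x)\sim\mu_n\otimes\sigma$. Given $(u,x)$, the matrix $T$ has the law in Section 5.1.

*Step 3: selecting a cell.* Call $(\omega,u,x)$ *good* if

- $\psi_n\in\mathcal N$;
- $\sigma(A)\ge e^{-\sqrt n}/M_n$;
- $\bar\imath_n(\cdot\,;\mu_n,u)$ is within $\varepsilon_n$ of $I$ in a metric for locally uniform convergence; and
- the conditional probability of distortion above $D+2\delta$ is at most $\frac12$.

If $\varepsilon_n\to0$ slowly enough, the second and third conditions fail with probability $o(1)$. The fourth fails with probability at most $2\varepsilon$. So, for large $n$, there are a value of $\omega$ and a cell $A$ for which the good pairs $(u,x)$ have mass at least $\varepsilon$ under $\mu_n\otimes\sigma_A$.

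Let $\phi_n$ be given by Lemma 3 for this product prior. The pair of functions $(\psi_n,\phi_n(\cdot\,;u,x))$ lies in a fixed compact metric space. Partition that space into at most $n$ Borel sets whose diameters tend to zero. The good pairs belonging to one of these sets have mass at least $\varepsilon/n$. Let $\pi_n$ be $\mu_n\otimes\sigma_A$ conditioned on those pairs.

Along a further subsequence, both functions converge to deterministic limits $\psi\in\overline{\mathcal N}$ and $f$, uniformly over the selected pairs. Lemmas 3 and 1(b) give Assumption 2(a).

When $\kappa=0$ and $\Theta=\operatorname{diag}(1+a,1+b)$, the information density for the product prior is a sum of two terms. Under $\pi_n$ they converge to $I(a)$ and $\psi(b)$. By Lemma 1(b), $\psi$ is the profile of the $x$-marginal of $\pi_n$. Finally, $\sigma_A\le\sigma/\sigma(A)$ gives $\psi\ge G-R$. So Assumption 2(b) holds.

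Since $\omega$ and the message are now fixed, $\hat x$ is a function of $T$. Under $\pi_n$ it has distortion at most $D+2\delta$ with probability at least $\frac12$. Put $\eta=1-\kappa^2$ and apply Proposition 2 with some $\theta\in(0,\eta)$. Substituting $\Theta=\Sigma_\kappa^{-1}+\theta\,\mathrm{Id}$ in (11) and (12) gives
$$D+2\delta\ge\frac{\kappa^2\,m(t(s))}{(1+\eta(s+\theta))^2},\qquad t(s)=\theta+\frac{\kappa^2(s+\theta)}{1+\eta(s+\theta)}, \tag{16}$$
where $s$ maximizes
$$\rho_\psi(s)-\tfrac12\log(1+\eta(s+\theta))-I(t(s)). \tag{17}$$

*Step 4: passing to the limit.* Repeat Steps 2 and 3 with neighborhoods shrinking to $\psi_0$ and with $\kappa\to1$. Then $\psi\to\psi_0$ locally uniformly.

Since $G-\psi$ is nondecreasing, restricting (9) to $b\le b_0$ changes its value by at most $s/(2b_0)$. The same holds for $\psi_0$. Hence $\rho_\psi\to\rho$ locally uniformly on $[0,\infty)$. It follows that $\rho$ is an allocation of rate $R$ with $e^{2\rho}$ concave. This conclusion applies to every encoder, since every source is served at $D=1$.

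Let $s^*=s_\rho(I)$. If $s^*=\infty$, then (2) is trivial. Otherwise,
$$R-I(\infty)<\rho(s^*)-I(s^*). \tag{18}$$
The function (17) converges locally uniformly to $\rho-I$. Suppose that its maximizers tend to infinity along a subsequence. Then $t(s)\to\infty$, so the maximum has upper limit at most $R-I(\infty)$. Evaluating (17) at $s^*$ contradicts (18).

The maximizers are therefore bounded. Each of their limit points maximizes $\rho-I$, and so is at most $s^*$. Thus $\limsup t(s)\le s^*$. Since $m$ is nonincreasing and right-continuous, (16) gives $D+2\delta\ge m(s^*)$. Letting $\delta\to0$ proves (2). ∎

### 6.2. Proof of Theorem 2

The case $S=0$ is immediate, so let $S>0$. The operator $\mathcal T$ is monotone, and $c(s)=(S-s)/2$ satisfies $c\ge\mathcal Tc$. Let $c^*$ be the pointwise infimum of all nonnegative $c$ with $c\ge\mathcal Tc$. By monotonicity, $c^*\ge\mathcal Tc^*$, and then $\mathcal Tc^*\ge\mathcal T(\mathcal Tc^*)$. So $c^*=\mathcal Tc^*$, and $c^*$ is the least solution. By (3), it is nonincreasing.

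For achievability, let $\rho=c^*(0)-c^*$. For $s<s_\lambda$, equation (3) gives
$$c^*(s)+I_\lambda(s)\ge\inf_{[s_\lambda,S]}(c^*+I_\lambda).$$
This is (4) with $s_*=s_\lambda$. Proposition 1 then serves the whole family at rate $c^*(0)+\varepsilon$.

For the converse, take an encoder of rate $R$ that serves the family, and let $\rho$ be given by Theorem 1(a). By (2), $s_\rho(I_\lambda)\ge s_\lambda$ for every $\lambda$. Put $c=R-\rho$ on $[0,S)$ and $c(S)=0$. With $t=\min\{s_\rho(I_\lambda),S\}$, the definition of $s_\rho$ gives
$$c(s)+I_\lambda(s)\ge c(t)+I_\lambda(t)\qquad(s<s_\lambda).$$
Thus $c\ge\mathcal Tc$, and $R=c(0)\ge c^*(0)$. ∎
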